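# Stale Rewards Make Markovian Contexts Expensive for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyukkalayci, Hanna and Fragouli recently reduced linear bandits with Markovian action sets to single-context linear bandits by withholding each reward until the chain has mixed. We determine what Markovian contexts cost any learner whose rewards are stale, whether because they are delayed or because they arrive in batches. We find the minimax regret, up to logarithmic factors, as a function of the dimension $d$, horizon $T$, mixing time $\tau$, delay and number of batches. With a delay of order $\tau$, it is $d\sqrt T+\min\{\sqrt{\tau T},\sqrt d\,\tau\}$. With few batches, dependence changes the exponent of $T$: in fixed dimension, three batches give $T^{4/7}+\tau^{1/4}T^{1/2}+\tau^{2/3}T^{1/3}$. For $T\ge d^3$, the number of batches needed for regret $\tilde O(d\sqrt T)$ jumps from $O(\log T)$ to $\tilde\Theta(\sqrt{T/d})$ as $\tau$ crosses $\sqrt{dT}$. The lower bounds hold when the transition kernel is known. Our main algorithm needs neither the stationary distribution nor the mixing time once its batches are fixed.

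## 1 Introduction

When rewards arrive at once, assumptions on the contexts of a linear bandit affect the minimax regret only through logarithms, since OFUL attains $\tilde O(d\sqrt T)$ on arbitrary action sets (Abbasi-Yadkori et al., 2011). When rewards are stale, these assumptions matter polynomially. I.i.d. contexts can be handled with $O(\log\log T)$ batches, while adversarial contexts need polynomially many (Han et al., 2020; Ruan et al., 2021).

Buyukkalayci, Hanna and Fragouli (2026), henceforth BHF, extend the reduction of Hanna et al. (2023) from i.i.d. to Markovian contexts. Stale rewards enter their work twice. Their algorithms delay every reward by about one mixing time, and batched interaction is one of the benefits of reductions that they cite. Their bounds contain an additive term of order $\sqrt{\tau T}$ when the stationary distribution is known, and a factor $\sqrt\tau$ when it is not.

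In this work, we ask how much of this dependence is necessary. The answer is governed by one learning curve. A learner that has seen $n$ rewards loses, per round and in the worst case, about
$$
\frac d{\sqrt n}+\min\Big\{\sqrt{\frac\tau n},\ \frac{\sqrt d\,\tau}{n}\Big\}.
$$
The first term comes from noise. The second comes from contexts that are rare enough to have been missed so far, but that stay for $\tau$ rounds when they arrive.

We prove lower and upper bounds that match up to logarithmic factors for every delay and every number of batches. They show that BHF's $\sqrt{\tau T}$ term is necessary for any learner with their delay when $T\le d\tau$. For longer horizons it can be lowered to $\sqrt d\,\tau$ and no further. Not knowing the stationary distribution costs at most logarithmic factors.

With few batches, the cost of mixing is no longer additive. Mixing times not much larger than $T^{1/4}$ can already change the regret exponent, and the batch schedule that is standard for i.i.d. contexts becomes polynomially suboptimal.

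## 2 Related Work

Batched bandits were studied by Perchet et al. (2016) and Gao et al. (2019). For linear bandits with i.i.d. contexts, $O(\log\log T)$ batches suffice for near-optimal regret (Ruan et al., 2021; Hanna et al., 2023), and Zhang et al. (2021) nearly determine the tradeoff between batches and regret. For adversarial contexts with $\mathrm{poly}(d)$ actions and $M$ batches, Han et al. (2020) prove an upper bound $\tilde O(\sqrt{dT}+dT/M)$ and a lower bound $\Omega(\sqrt{dT}+\min\{\sqrt d\,T/M,\,T/\sqrt M\})$. Our contribution concerns the range between these two models, for which we know of no earlier tight bound.

For a fixed action set, delays that are independent of the losses have a dimension-free additive cost (Schlisselberg et al., 2026). For changing action sets, Howson et al. (2023) bound the cost of a delay $D$ by $\tilde O(d^{3/2}D)$. Levy et al. (2025) control delays through the stability of a regression oracle, an idea that we also use. Abélès et al. (2025b) use delays to handle mixing reward noise.

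Several ingredients of our proofs are borrowed. Hiding one coordinate in each new context is due to Han et al. (2020), and the pigeonhole argument for adaptive batches is due to Gao et al. (2019). Slowly switching chains appear in the regression lower bounds of Nagaraj et al. (2020). Our exploration distribution is that of Foster et al. (2020), and our induction over batches follows Simchi-Levi and Xu (2022). Online-to-batch conversion for mixing data goes back to Agarwal and Duchi (2013), and its delayed form appears in Abélès et al. (2025a).

## 3 Setup and Notation

We write $[n]=\{1,\dots,n\}$, $\|v\|_H^2=v^\top Hv$ and $L=1+\log(1+T)$, where $T\ge2$. The letters $c$ and $C$ denote positive universal constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

In round $t\in[T]$, the learner sees a compact subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$, called the context. It plays $a_t\in\mathcal A_t$ and earns $r_t=\langle a_t,\theta_\star\rangle+\eta_t$. Here $\|\theta_\star\|_2\le1$, and $\eta_t$ is centered and 1-sub-Gaussian given the past, $\mathcal A_t$ and $a_t$. The regret is
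$$
R_T=\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle a-a_t,\theta_\star\rangle .
$$
The contexts form an exogenous Markov chain: given the entire past, $\mathcal A_{t+1}$ has law $P(\mathcal A_t,\cdot)$. The stationary distribution is $\pi$.

**Definition 3.1 (Mixing Time).** The chain is *$\tau$-mixing* if $\mathrm{TV}(P^t\mu,\pi)\le e^{1-t/\tau}$ for all initial laws $\mu$ and all $t\ge0$. We take $1\le\tau\le T$.

BHF assume $\mathrm{TV}(P^t\mu,\pi)\le C_{\rm mix}\beta^t$. For $C_{\rm mix}\ge1$, this implies Definition 3.1 with $\tau=(1+\log C_{\rm mix})/(1-\beta)$. Our hard instances satisfy their assumption with $C_{\rm mix}=1$ and $\beta=1-1/\tau$.

**Stale rewards.** The learner has a delay $D\in\{0,\dots,T\}$ and uses $M\in[T]$ batches, given by an integer *grid* $\mathbf t$ with $0=t_0\le t_1\le\dots\le t_M=T$. In a round $t\in(t_{m-1},t_m]$ it knows all contexts so far, but only the rewards $r_s$ with $s\le t_{m-1}-D$. The choice $M=T$ gives the delayed feedback of BHF. We distinguish three kinds of grid.

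- A *fixed* grid is chosen in advance.
- In an *adaptive* grid, $t_m$ is chosen at time $t_{m-1}$ from the information then available.
- In a *triggered* grid, $t_m$ may also depend on later contexts.

**The rate.** For $w\ge1$, define
$$
\psi(n)=\min\Big\{1,\frac d{\sqrt n}\Big\},\qquad
\varphi_w(n)=\min\Big\{1,\sqrt{\frac wn},\frac{\sqrt d\,w}n\Big\},\qquad
\epsilon_w=\max\{\psi,\varphi_w\},
$$
with value $1$ at $n=0$. The cost of a grid, and the least cost with $M$ batches, are
$$
\rho_w(\mathbf t)=\max_{m\in[M]}t_m\,\epsilon_w(t_{m-1}),\qquad \rho_{w,M}=\min_{\mathbf t}\rho_w(\mathbf t).
$$
Each of $\psi,\varphi_w,\epsilon_w$ is nonincreasing in $n$ and becomes nondecreasing when multiplied by $n$. Also $\varphi_{\lambda w}\le\lambda\varphi_w$ for $\lambda\ge1$. For $w\le T$,
$$
w\le T\epsilon_w(T)\le\rho_{w,M},\qquad\text{and}\qquad \rho_{w,M}\le2T\epsilon_w(T)\ \text{ if } M\ge\log_2T. \tag{1}
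$$
The last inequality uses the grid $t_m=\min\{2^m,T\}$. We write $\bar M=\min\{M,\lceil\log_2T\rceil\}$.

## 4 Known Stationary Distribution

In this section the learner knows $\pi$ and even $P$. We first describe the hard instances.

Choose disjoint groups of coordinates, called *cells*. A cell $z$ has a size $k_z$ and an amplitude $\delta_z$, with $\sum_z\delta_z^2\le1$. Its context $\mathcal A^z$ consists of the vectors with entries $\pm k_z^{-1/2}$ on $z$ and zeros elsewhere. For $i\in z$, set $\theta_{\star,i}=\sigma_i\delta_z/\sqrt{k_z}$, with independent uniform signs $\sigma_i$. All other entries of $\theta_\star$ are zero, and the noise is standard Gaussian.

The law $\pi$ gives a prescribed mass to each cell and the remaining mass to the context $\{0\}$. The chain with *holding time* $h$ starts with a draw from $\pi$. In each later round it is redrawn from $\pi$ with probability $1/h$ and otherwise stays where it is. Then $\mathrm{TV}(P^t\mu,\pi)\le(1-1/h)^t$, so the chain is $\tau$-mixing for all $\tau\ge h$.

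Expectations in this section and Appendix A include the signs. A lower bound on such an expectation holds for at least one $\theta_\star$.

**Proposition 4.1.** *Let $n<t$. Condition on a context sequence $\mathbf A$ in which $\mathcal A_t=\mathcal A^z$ and $\mathcal A^z$ occurs $\nu$ times in the first $n$ rounds. Let $F$ be an event determined by $\mathbf A$, the learner's random seed and $r_1,\dots,r_n$, on which no later reward is available in round $t$. Then the conditional expected regret in round $t$ is at least*
$$
\delta_z\Big(\mathbb P(F\mid\mathbf A)-\frac{\delta_z\sqrt\nu}{k_z}\Big).
$$

*Proof Sketch.* On $F$, the learner must guess each sign in $z$ from the first $n$ rewards. We apply Assouad's argument restricted to $F$. See Appendix A.1. ∎

**Theorem 4.2.** *Let $w=\min\{\tau,D+T/M\}$. Consider a learner that knows $P$ and uses either an adaptive grid, or a triggered grid with $M\le d/64$. Its worst-case expected regret over $\tau$-mixing instances is at least*

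1. *$c\,\big(D+T\epsilon_w(T)\big)$;*
2. *$c\,\rho_{w,M}/\bar M^4$, if $d\ge\bar M$;*
3. *$c\,\rho_\tau(\mathbf t)/M$, if it uses the same fixed grid $\mathbf t$ on all instances.*

*Proof Sketch.* For a target time $n\ge w$, take $N\approx\min\{d,n/w\}$ cells of size one. Give each mass about $w/n$ and amplitude $N^{-1/2}$. Most of them are unseen at time $n$, and together they cost about $\sqrt N\,w/n\approx\varphi_w(n)$ per round until the next update.

For the second claim, we place $M$ constructions with different target times $n_0<\dots<n_{M-1}$ in a single chain. The $M-1$ interior grid points miss one of the $M$ intervals that follow these times, and the corresponding construction charges the learner throughout that interval. The complete proof is in Appendix A. ∎

The terms involving $\tau$ need only contexts with at most two actions.

## 5 Unknown Stationary Distribution

We now match Theorem 4.2 without knowledge of $\pi$ or $P$. For a context $\mathcal A$ and an estimate $\vartheta$, let $\hat\Delta(a)=\max_{a'\in\mathcal A}\langle a'-a,\vartheta\rangle$. Following Foster et al. (2020), let $\xi(\mathcal A,\vartheta,\gamma)$ be a distribution on $\mathcal A$ that maximizes
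$$
\log\det\mathbb E_{a\sim\xi}[aa^\top]-\gamma\,\mathbb E_{a\sim\xi}\hat\Delta(a).
$$
The determinant is taken on the span of $\mathcal A$, and we fix a measurable choice of maximizer. The *ridge estimate* from a set of rounds is $(dI+\sum_ta_ta_t^\top)^{-1}\sum_ta_tr_t$.

Call a grid *admissible* if it is strictly increasing and $t_m\ge\max\{2t_{m-1},4D\}$ for $1\le m<M$. Every grid can be made admissible at little cost, and when $D=0$ this only deletes points (Appendix B.4).

> **Algorithm 1: Batched Learning under Unknown Markovian Contexts**
>
> **Input:** delay $D$, admissible grid $\mathbf t$.
>
> **Initialize:** $\vartheta_1=0$, $\ \rho_\circ=\max_mt_m\psi(t_{m-1})$, $\ \gamma_m=d\,t_m/\rho_\circ$.
>
> **For** $m=1,\dots,M$:
> 1. In each round $t\in(t_{m-1},t_m]$, draw $a_t\sim\xi(\mathcal A_t,\vartheta_m,\gamma_m)$ with fresh randomness.
> 2. If $m<M$, let $n_m=t_m-t_{m-1}-D$, and let $\hat\theta_s$ be the ridge estimate from the first $s$ rounds of this batch. Set $\vartheta_{m+1}=\frac1{n_m}\sum_{s=0}^{n_m-1}\hat\theta_s$.

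**Theorem 5.1.** *For every $\tau$ and every $\tau$-mixing instance, Algorithm 1 satisfies*
$$
\mathbb E R_T\le CML^2\,\rho_\tau(\mathbf t).
$$

The algorithm does not use $\tau$. By Theorem 4.2(3), it is therefore optimal on its grid for all mixing times at once, up to a factor $O(M^2L^2)$. The proof in Appendix B rests on three lemmas.

1. We bound prediction errors on all actions by a loss that splits the estimation error into two parts, one charged linearly and the other quadratically (Lemma B.1).
2. We bound this loss for ridge estimates that are one block out of date. Only $O(dL)$ blocks, in expectation, need the linear part (Lemma B.2).
3. We use blocks of about one mixing time, in the analysis only, to bound the stationary loss of the averaged estimate (Lemma B.3).

If rewards arrive faster than the chain mixes, mixing plays no role. For completeness we also cover this regime, which follows from the first two lemmas.

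**Proposition 5.2.** *Let $w=D+T/M\le T$. There is a learner with a fixed grid and $\mathbb E R_T\le CL\,T\epsilon_w(T)$ for every exogenous context chain.*

**Theorem 5.3.** *Let $d\ge\bar M$ and $w=\min\{\tau,D+T/M\}$. The minimax expected regret $\mathfrak R$ over $\tau$-mixing instances satisfies*
$$
c\Big(D+\frac{\rho_{w,M}}{\bar M^4}\Big)\ \le\ \mathfrak R\ \le\ C\bar ML^2\big(D+\rho_{w,M}\big).
$$
*This holds whether or not $P$ is known. It holds for fixed grids, for adaptive grids, and for triggered grids with $M\le d/64$.*

## 6 Implications

We give three consequences. The corollaries are proved in Appendix C.

### 6.1 Reductions That Wait for the Chain to Mix

**Corollary 6.1.** *Let $T\ge d^2$, $D\ge\tau$ and $M\ge\log_2T$. For fixed or adaptive grids,*
$$
\mathfrak R=\tilde\Theta\Big(d\sqrt T+D+\min\big\{\sqrt{\tau T},\ \sqrt d\,\tau\big\}\Big).
$$

Both algorithms of BHF use a delay of order $\tau\log T$, so the lower bound applies to them with any linear bandit oracle. For $T\le d\tau$, the $\sqrt{\tau T}$ term in their Theorem 4.2 cannot be removed from the regret, even in expectation. In the other direction, the $\tilde O(d\sqrt{\tau T})$ rate of their Theorem 5.1 improves, in expectation, to the rate above. Algorithm 1 achieves this with the same delay and only $O(\log T)$ updates.

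The corollary also calls for a correction. BHF show that the expected regret of their first algorithm is within about $2D$ of the regret that the oracle accumulates (their Appendix C.3). They also argue that the oracle's regret remains $\tilde O(d\sqrt T)$ (their Appendix C.1). Together these would give $\tilde O(d^3)$ for $\tau=d^3$ and $T=d^4$, whereas Theorem 4.2 gives $\Omega(d^{7/2})$. It is the second step that fails. The noise in their Proposition 4.1 is centered only given the delayed history, so it need not be a martingale difference sequence for the oracle.

### 6.2 A Constant Number of Batches

**Corollary 6.2.** *Fix $M$ and $d\ge M$. Let $D=0$ and $\tau=T^\alpha$ with $\alpha\in[0,1]$. For fixed or adaptive grids, $\mathfrak R=\tilde\Theta(T^r)$, where*
$$
r=\max_{0\le j<M}\ \frac{2^{M-1-j}+j\alpha}{2^{M-j}+j-1}.
$$

Two batches give $T^{2/3}+\sqrt{\tau T}$, and three give $T^{4/7}+\tau^{1/4}T^{1/2}+\tau^{2/3}T^{1/3}$. The term $j=0$ is the i.i.d. exponent $r_0=2^{M-1}/(2^M-1)$. The term $j=1$ exceeds it as soon as $\alpha>r_0/2$. Dependence thus becomes costly once $\tau$ passes the *square root* of the i.i.d. regret.

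The choice of grid matters as well. The usual i.i.d. grid has $t_m\approx T^{1-2^{-m}}$ and $O(\log\log T)$ points. In fixed dimension with $\tau=\sqrt T$, Theorem 4.2(3) shows that every learner on this grid has regret at least $T^{3/4}$, up to logarithms. The doubling grid gives $\tilde O(\sqrt T)$.

### 6.3 The Number of Batches Needed for Optimal Regret

**Corollary 6.3.** *Let $T\ge d^3$, $D=0$ and $\tau_\star=\sqrt{dT}$.*

1. *If $\tau\le\tau_\star$, a fixed grid with $O\big(\log\log T+\log T/\log(2\tau_\star/\tau)\big)$ batches attains regret $\tilde O(d\sqrt T)$.*
2. *Let $K\ge1$ and $\tau\ge CK^2\tau_\star$. Worst-case regret at most $Kd\sqrt T$ requires $c\sqrt{T/d}/K^2$ batches on an adaptive grid, and $cd/K^2$ batches on a triggered grid.*

Both counts in the second claim are tight up to logarithms when $K$ is polylogarithmic. Proposition 5.2 attains $\tilde O(d\sqrt T)$ with $\lceil\sqrt{T/d}\rceil$ batches. Rarely switching OFUL attains it with $O(d\log T)$ triggered updates (Abbasi-Yadkori et al., 2011; see also Ruan et al., 2021). Neither uses mixing. Within a polylogarithmic window around $\tau_\star$, Markovian contexts therefore pass from needing logarithmically many batches to needing as many as arbitrary contexts.

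Our bounds concern expected regret, and we have not optimized logarithmic factors. We leave open the sharp rate when $d<\bar M$, and for triggered grids with between $d/64$ and order $d\log T$ batches.

## A Full Proofs Relating to the Lower Bound

Let $F_{n,t}$ be the event that no grid point lies strictly between $n$ and $t$. The first grid point after $n$ is chosen without seeing any reward later than $r_n$. Hence Proposition 4.1 applies to $F_{n,t}$ for all three kinds of grid. For an adaptive grid, $F_{n,t}$ is moreover determined by the seed and the first $n$ rounds. If $t-n\le D+1$, the proposition also applies to the sure event.

### A.1 Proof of Proposition 4.1

All probabilities are conditional on $\mathbf A$. Fix $i\in z$, and let $Q_\pm$ be the law of the seed and $r_1,\dots,r_n$ given $\sigma_i=\pm1$.

With the other signs fixed, flipping $\sigma_i$ changes the mean reward by $2\delta_z/k_z$ in $\nu$ rounds and leaves it unchanged in the others. The chain rule and convexity give $\mathrm{KL}(Q_+,Q_-)\le2\nu\delta_z^2/k_z^2$. By Pinsker's inequality, $\mathrm{TV}(Q_+,Q_-)\le\delta_z\sqrt\nu/k_z$.

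The event $G=F\cap\{a_{t,i}>0\}$ is determined by the seed and $r_1,\dots,r_n$. So $a_{t,i}$ has the wrong sign with probability at least
$$
\tfrac12\big(Q_+(F\setminus G)+Q_-(G)\big)\ge\tfrac12\big(\mathbb P(F)-\mathrm{TV}(Q_+,Q_-)\big).
$$
Each wrong sign costs $2\delta_z/k_z$. Summing over $i\in z$ proves the claim. ∎

### A.2 Rare Cells

Let $n\ge0$, $h\ge1$, $k\in[d]$ and $0<\kappa\le1/8$, and put $\bar n=\max\{n,h\}$. The *rare family* $(n,h,k,\kappa)$ consists of $N=\min\{k,\lfloor\bar n/h\rfloor\}$ cells of size one, each of mass $\kappa h/\bar n$, in a chain with holding time $h$. Its total mass is $p=\kappa Nh/\bar n\le\kappa$.

The first $n$ rounds contain at most $1+n/h\le2\bar n/h$ draws in expectation. So each rare cell appears in them with probability at most $2\kappa$. Since $N\ge\frac k{2d}\min\{d,\bar n/h\}$, we also have
$$
\frac p{\sqrt N}\ge\kappa\sqrt{\frac k{2d}}\ \varphi_h(n). \tag{2}
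$$

For $s\le n$ and $t>s$, let $E_{s,t}$ be the event that $\mathcal A_t$ is a rare cell absent from the first $s$ rounds. If a draw occurs in $(s,t]$, then $\mathcal A_t$ has law $\pi$ and is independent of those rounds. Summing over cells, every event $F$ determined by the seed and the first $s$ rounds satisfies
$$
\mathbb P(F\cap E_{s,t})\ge\big(1-(1-1/h)^{t-s}\big)\,p\,\big(\mathbb P(F)-2\kappa\big). \tag{3}
$$

### A.3 Proof of Theorem 4.2(1)

It suffices to obtain each of $D$, $T\psi(T)$ and $T\varphi_w(T)$, up to a constant, on some instance.

For the first, use one cell of size, mass and amplitude $1$. Proposition 4.1 with $n=0$ gives regret at least $1$ in each round $t\le D$.

For the second, use one cell of size $d$, mass $1$ and amplitude $\psi(T)/2$. Proposition 4.1 with $n=t-1$ gives regret at least $\psi(T)/4$ in every round.

For the third, let $h=\max\{1,\lfloor w/128\rfloor\}$, so that $w/256\le h\le\tau$. Since $w\le D+T/M$, either $h\le D+1$ or $h\le T/(64M)$. Use the rare family $(T,h,d,1/8)$ with amplitudes $N^{-1/2}$.

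Put $s_t=\max\{t-h,0\}$ and $E_t=E_{s_t,t}$. A draw occurs in $(s_t,t]$ with probability at least $1/2$, counting the initial draw. As in (3), every $F$ determined by the seed and the first $s_t$ rounds satisfies
$$
\mathbb P(F\cap E_t)\ge\frac p2\Big(\mathbb P(F)-\frac14\Big). \tag{4}
$$

Let $F_t$ be the sure event if $h\le D+1$, and $F_{s_t,t}$ otherwise. Proposition 4.1 with $\nu=0$ gives
$$
\mathbb ER_T\ge N^{-1/2}\sum_{t=1}^T\mathbb P(F_t\cap E_t).
$$
We claim that the sum is at least $pT/4$. If $h\le D+1$, this follows from (4). Otherwise $h\le T/(64M)$. Each interior grid point makes $F_t$ fail for fewer than $h$ values of $t$, so at most $Mh$ of the events $F_t$ fail.

- For an adaptive grid, (4) applies to $F_t$. The sum is at least $\frac p2(T-Mh-T/4)\ge pT/4$.
- For a triggered grid with $M\le d/64$, we have $N\ge64M$, and so $Mh\le Nh/64=pT/8$. By (4) with the sure event, the sum is at least $\frac38pT-Mh\ge pT/4$.

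Finally, (2) gives $\mathbb ER_T\ge cT\varphi_h(T)\ge cT\varphi_w(T)/256$. ∎

### A.4 Proof of Theorem 4.2(2)

Write $\rho=\rho_{w,M}$ and $\epsilon=\epsilon_w$. If $\rho\le2^{15}\bar M^4\,T\epsilon(T)$, the first claim suffices. Otherwise, (1) gives $M=\bar M\le d$ and
$$
\rho>2^{15}M^4\,T\epsilon(T)\ge2^{15}M^4w. \tag{5}
$$

**Target times.** Set $n_0=0$ and $n_m=\lfloor\rho/(2\epsilon(n_{m-1}))\rfloor$. As long as $n_{m-1}\le T$, we have $n_{m-1}\epsilon(n_{m-1})\le T\epsilon(T)\le\rho/8$ and $n_m\ge\rho/(4\epsilon(n_{m-1}))$. Hence
$$
J_m:=n_m-n_{m-1}\ge\frac{\rho}{8\epsilon(n_{m-1})}.
$$
Suppose that some first $m\le M$ had $n_m\ge T$. Then the grid $n_0,\dots,n_{m-1},T,\dots,T$ would cost at most $\rho/2$, contradicting the definition of $\rho$. Thus $n_0<\dots<n_M<T$.

**The instance.** Use holding time $w$. Give each level $m\in[M]$ its own $k=\lfloor d/M\rfloor\ge d/(2M)$ coordinates. With $n=n_{m-1}$, the level has one of two types.

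- If $\psi(n)\ge\varphi_w(n)$, it is a *noise level*. It has one cell of size $k$, mass $p_m=1/M$ and amplitude $\delta_m=\psi(n)/(4M^2)$. Then $\delta_m\sqrt n/k\le1/(2M)$.
- Otherwise it is a *rare level*, and $n\ge1$. It is the rare family $(n,w,k,\frac1{64M})$ with amplitudes $\delta_m=(MN)^{-1/2}$. Let $p_m$ be its total mass.

Each level uses at most $1/M$ of the mass and contributes at most $1/M$ to $\|\theta_\star\|_2^2$. In both cases $p_m\delta_m\ge\epsilon(n_{m-1})/(128M^3)$, using (2) for rare levels. With $\delta_m\le1$ and (5), this gives
$$
p_m\delta_mJ_m\ge\frac{\rho}{2^{10}M^3},\qquad J_m\ge p_mJ_m\ge32Mw. \tag{6}
$$

**Every level appears often.** Let $Y_m$ count the rounds in $(n_{m-1},n_m]$ whose context belongs to level $m$. Its mean is $p_mJ_m$. The indicators at lag $j$ have covariance at most $p_m(1-1/w)^j$, so its variance is at most $2wp_mJ_m$. By Chebyshev's inequality and (6),
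$$
\mathbb P\big(Y_m\le p_mJ_m/2\big)\le\frac{8w}{p_mJ_m}\le\frac1{4M}.
$$

For a rare level, let $Y_m'$ count those among these rounds whose cell had appeared by time $n_{m-1}$. For a noise level, let $Y_m'=0$. Splitting according to whether a draw has occurred since $n_{m-1}$,
$$
\mathbb EY_m'\le p_m\sum_{j\ge1}(1-1/w)^j+\frac{p_mJ_m}{32M}\le\frac{p_mJ_m}{16M}.
$$
Markov's inequality gives $\mathbb P(Y_m'\ge p_mJ_m/4)\le1/(4M)$. So, with probability at least $1/2$, the context sequence satisfies $Y_m-Y_m'\ge p_mJ_m/4$ for every $m$.

**The grid misses a level.** Condition on such a sequence $\mathbf A$. The $M-1$ interior grid points cannot meet all $M$ disjoint open intervals $(n_{m-1},n_m)$. Hence $\mathbb P(F_{n_{m-1},n_m}\mid\mathbf A)\ge1/M$ for some $m$.

Apply Proposition 4.1 with this event to each of the $Y_m-Y_m'$ counted rounds. The subtracted term is at most $1/(2M)$ for a noise level and zero for a rare level. Each round therefore costs at least $\delta_m/(2M)$. By (6),
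$$
\mathbb ER_T\ge\frac12\cdot\frac1{2M}\cdot\frac14\cdot\frac\rho{2^{10}M^3}=\frac{\rho}{2^{14}M^4}.\qquad∎
$$

### A.5 Proof of Theorem 4.2(3)

Fix $m$, and put $n=t_{m-1}$ and $J=t_m-n$. In every round of batch $m$, Proposition 4.1 applies with this $n$ and the sure event.

One cell of size $d$, mass $1$ and amplitude $\psi(n)/2$ gives regret at least $J\psi(n)/4$. By (2) and (3), the rare family $(n,\tau,d,1/8)$ with amplitudes $N^{-1/2}$ gives regret at least $c(J-\tau)\varphi_\tau(n)$. So the worst-case regret is at least $c(J-\tau)\epsilon_\tau(n)$.

Since $w\ge\tau/M$, the first claim shows that it is also at least $cT\epsilon_\tau(T)/M$. The result now follows from
$$
t_m\epsilon_\tau(n)\le(J-\tau)\epsilon_\tau(n)+\tau+n\epsilon_\tau(n)\le(J-\tau)\epsilon_\tau(n)+2T\epsilon_\tau(T).\qquad∎
$$

## B Full Proofs Relating to the Regret Bound of Algorithm 1

### B.1 Three Lemmas

For $H\succeq0$ and $\gamma>0$, define
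$$
\ell_\gamma(H,e)=\min_{u\in\mathbb R^d}\big\{\|u\|_2+\gamma\|e-u\|_H^2\big\}.
$$
This function is convex in $e$ and lies in $[0,\|e\|_2]$.

**Lemma B.1.** *Let $\xi=\xi(\mathcal A,\vartheta,\gamma)$ and $H=\mathbb E_\xi[aa^\top]$. Then $\mathbb E_\xi\hat\Delta\le d/\gamma$. For all $a\in\mathcal A$, $e\in\mathbb R^d$ and $\gamma'>0$,*
$$
|\langle a,e\rangle|\le\ell_{\gamma'}(H,e)+\frac{d+\gamma\hat\Delta(a)}{4\gamma'}. \tag{7}
$$

*Proof.* Work in the span of $\mathcal A$, of dimension $k\le d$. The case $k=0$ is trivial. A maximizer exists by compactness, and its $H$ is invertible. Differentiating the objective toward the point mass at $a$ gives
$$
\|a\|_{H^{-1}}^2+\gamma\,\mathbb E_\xi\hat\Delta\le k+\gamma\hat\Delta(a).
$$
Choosing $a$ with $\hat\Delta(a)=0$ proves the first claim. For any $a$ and $u$, Cauchy–Schwarz gives
$$
|\langle a,e\rangle|\le\|u\|_2+\sqrt{d+\gamma\hat\Delta(a)}\ \|e-u\|_H.
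$$
Apply $xy\le x^2/(4\gamma')+\gamma'y^2$ and minimize over $u$. ∎

**Lemma B.2.** *Let $I_1,\dots,I_K$ be disjoint intervals of rounds in increasing order, each of length at most $B$. Suppose that in each block the actions are drawn, with fresh randomness, from a map from contexts to distributions that is chosen before the block starts. Let $H_t$ be the second moment matrix of the distribution used in round $t$. Let $e_b$ be the ridge estimate from $I_1\cup\dots\cup I_b$ minus $\theta_\star$. Then $\mathbb E\|e_b\|_2^2\le L$ for all $b\ge0$, and for all $\gamma>0$,*
$$
\mathbb E\sum_{b=1}^K\sum_{t\in I_b}\ell_\gamma(H_t,e_{b-1})\le4\gamma dL+B\sqrt{L\min\{K,2dL\}}.
$$

*Proof.* Let $\mathbb E_b$ condition on all contexts and on everything before block $b$. Under $\mathbb E_b$, the actions in the block are independent. Future contexts and future randomization carry no further information about $\eta_t$ given the history through $a_t$. So, conditionally also on the actions in the block, its noise variables are centered, uncorrelated and of variance at most $1$.

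Put $G_b=\sum_{t\in I_b}a_ta_t^\top$, $S_b=\sum_{t\in I_b}H_t$ and $V_b=dI+\sum_{j\le b}G_j$.

*Step 1: the expected inverse.* Let $W\succeq I$, and let $a$ be random with $\|a\|_2\le1$ and second moment matrix $H$. The Sherman–Morrison formula and the inequality $I-X\preceq(I+X)^{-1}$ for $X\succeq0$ give
$$
\mathbb E(W+aa^\top)^{-1}\preceq W^{-1}-\tfrac12W^{-1}HW^{-1}\preceq(W+H/2)^{-1}.
$$
Applying this to one action at a time,
$$
\mathbb E_bV_b^{-1}\preceq(V_{b-1}+S_b/2)^{-1}. \tag{8}
$$

*Step 2: a potential.* Define
$$
q_b=\min_u\Big\{\|u\|_{V_{b-1}}^2+\tfrac12\|e_{b-1}-u\|_{S_b}^2\Big\}
=\|e_{b-1}\|_{V_{b-1}}^2-\|V_{b-1}e_{b-1}\|^2_{(V_{b-1}+S_b/2)^{-1}},
$$
and let $u_b$ be the minimizer. Since $V_be_b=V_{b-1}e_{b-1}+\sum_{t\in I_b}a_t\eta_t$, inequality (8) gives
$$
\mathbb E_b\|e_b\|_{V_b}^2\le\|e_{b-1}\|_{V_{b-1}}^2-q_b+\mathbb E_b\operatorname{tr}(V_b^{-1}G_b).
$$
We also have
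$$
\sum_b\operatorname{tr}(V_b^{-1}G_b)\le\log\frac{\det V_K}{\det V_0}\le d(L-1),\qquad \|e_0\|_{V_0}^2\le d. \tag{9}
$$
Telescoping gives $\mathbb E\|e_b\|_{V_b}^2+\mathbb E\sum_{j\le b}q_j\le dL$. Since $V_b\succeq dI$, the first claim follows.

*Step 3: few blocks are novel.* Call block $b$ *novel* if $S_b\not\preceq2V_{b-1}$. Let $\lambda_i$ be the eigenvalues of $\frac12V_{b-1}^{-1/2}S_bV_{b-1}^{-1/2}$. In a novel block one of them exceeds $1$, so (8) gives
$$
\mathbb E_b\operatorname{tr}(V_b^{-1}G_b)=d-\operatorname{tr}\big(V_{b-1}\mathbb E_bV_b^{-1}\big)\ge\sum_i\frac{\lambda_i}{1+\lambda_i}\ge\frac12.
$$
By (9), the expected number of novel blocks is at most $\min\{K,2dL\}$.

*Step 4: summing the losses.* In a block that is not novel, take $u=0$ in the definition of $\ell_\gamma$. The block's loss is at most
$$
\gamma\|e_{b-1}\|_{S_b}^2\le2\gamma\|u_b\|_{S_b}^2+2\gamma\|e_{b-1}-u_b\|_{S_b}^2\le4\gamma q_b.
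$$
In a novel block, take $u=u_b$. The loss is at most $B\sqrt{q_b/d}+2\gamma q_b$. By Cauchy–Schwarz,
$$
\mathbb E\sum_{b\text{ novel}}\sqrt{q_b/d}\le\sqrt{\min\{K,2dL\}}\,\sqrt L.
$$
Adding the two kinds of block proves the lemma. ∎

From now on, let $B=\lceil\tau L\rceil\le2\tau L$. After $B$ or more transitions, the chain is within $1/T$ of $\pi$ in total variation. Let $H_m(\mathcal A)$ be the second moment matrix of $\xi(\mathcal A,\vartheta_m,\gamma_m)$.

**Lemma B.3.** *For $m<M$ and $\gamma>0$, we have $\mathbb E\|\vartheta_{m+1}-\theta_\star\|_2\le\sqrt L$ and*
$$
\mathbb E\int\ell_\gamma\big(H_m(\mathcal A),\vartheta_{m+1}-\theta_\star\big)\,\pi(d\mathcal A)\le\frac{8\gamma dL}{n_m}+16L^2\varphi_\tau(n_m).
$$

*Proof.* Number the rounds of batch $m$ from $1$. Write $n=n_m$, $x_s=\hat\theta_s-\theta_\star$ and $f(x)=\int\ell_\gamma(H_m(\mathcal A),x)\,\pi(d\mathcal A)$. Lemma B.2 gives $\mathbb Ef(x_s)\le\mathbb E\|x_s\|_2\le\sqrt L$, which proves the first claim by averaging.

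Since $f$ is convex and $\varphi_B\le2L\varphi_\tau$, it suffices to show that
$$
\frac1n\sum_{s=0}^{n-1}\mathbb Ef(x_s)\le\frac{8\gamma dL}n+8L\varphi_B(n). \tag{10}
$$
If $n<2B$, then $\varphi_B(n)\ge1/2$ and (10) is immediate. Assume $n\ge2B$.

Let $s\le n-2B$. Given the history through round $s$, each context in $(s+B,s+2B]$ has a law within $1/T$ of $\pi$. Average over these $B$ rounds, and add the nonnegative losses of the rounds in $(s,s+B]$. This gives
$$
\mathbb Ef(x_s)\le\frac1B\,\mathbb E\sum_{t=s+1}^{s+2B}\ell_\gamma\big(H_m(\mathcal A_t),x_s\big)+\frac{\sqrt L}T.
$$

Group the values of $s$ by their residue $j$ modulo $2B$. For each $j$, the interval $(0,j]$ followed by the windows $(s,s+2B]$ forms at most $n/B$ consecutive blocks, each of length at most $2B$. The ridge error at the start of the window $(s,s+2B]$ is exactly $x_s$.

Apply Lemma B.2 to each of the $2B$ residues. The terms $\sqrt L/T$ and the remaining $2B-1$ values of $s$ contribute at most $2B\sqrt L$. Hence
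$$
\sum_{s=0}^{n-1}\mathbb Ef(x_s)\le8\gamma dL+4B\sqrt{L\min\{n/B,2dL\}}+2B\sqrt L.
$$
Now $n\varphi_B(n)=B\sqrt{\min\{n/B,d\}}\ge B$ and $4\sqrt2+2\le8$, which gives (10). ∎

### B.2 Proof of Theorem 5.1

Write $\rho=\rho_\tau(\mathbf t)$, so that $\rho\ge\max\{\rho_\circ,\tau\}$. For a context $\mathcal A$, let $\Delta(a)=\max_{a'\in\mathcal A}\langle a'-a,\theta_\star\rangle$, and let $\hat\Delta_m$ be the corresponding gap under $\vartheta_m$. Define
$$
g_m(\mathcal A)=\max_{a\in\mathcal A}\Big\{|\langle a,\vartheta_m-\theta_\star\rangle|-\tfrac14\Delta(a)\Big\}\in\big[0,\|\vartheta_m-\theta_\star\|_2\big].
$$

Let $\hat a$ be optimal under $\vartheta_m$. Comparing $a$ with $\hat a$, and then with an action optimal under $\theta_\star$, gives
$$
\hat\Delta_m(a)\le\Delta(a)-\Delta(\hat a)+2g_m+\tfrac14\big(\Delta(a)+\Delta(\hat a)\big),\qquad
\Delta(a)\le\hat\Delta_m(a)+2g_m+\tfrac14\Delta(a).
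$$
Therefore
$$
\hat\Delta_m\le\tfrac54\Delta+2g_m,\qquad\Delta\le\tfrac43\hat\Delta_m+\tfrac83g_m. \tag{11}
$$

Apply (7) to the distribution used in batch $m$, with $\gamma'=2\gamma_{m+1}$ and $e=\vartheta_{m+1}-\theta_\star$. After inserting the first inequality of (11), the coefficient of $\Delta(a)$ is $5\gamma_m/(32\gamma_{m+1})\le1/4$. So, for every context,
$$
g_{m+1}\le\ell_{2\gamma_{m+1}}\big(H_m,\vartheta_{m+1}-\theta_\star\big)+\frac d{8\gamma_{m+1}}+\frac{t_m}{4t_{m+1}}\,g_m. \tag{12}
$$

Let $X_m=t_m\,\mathbb E\int g_m\,d\pi$. We show by induction that $X_m\le172L^2\rho$. First, $X_1\le t_1\le\rho$.

If $t_m<d^2$, then $\psi(t_m)=1$ and $t_{m+1}\le\rho$. Lemma B.3 then gives $X_{m+1}\le\sqrt L\rho$.

Otherwise, $d\,t_{m+1}/\sqrt{t_m}\le\rho_\circ$. Admissibility gives $n_m\ge t_m/4$. By (12) and Lemma B.3,
$$
X_{m+1}\le\frac{64L\,d^2t_{m+1}^2}{\rho_\circ t_m}+64L^2\,t_{m+1}\varphi_\tau(t_m)+\frac{\rho_\circ}8+\frac{X_m}4
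\le129L^2\rho+\frac{X_m}4.
$$
This completes the induction.

The first $B$ rounds of batch $m$ cost at most $2B\le4L\rho$. In every later round, the context has a law within $1/T$ of $\pi$, given the history before the batch. By (11) and Lemma B.1, such a round has expected regret at most
$$
\frac{4d}{3\gamma_m}+\frac83\Big(\frac{X_m}{t_m}+\frac{\sqrt L}T\Big).
$$
There are at most $t_m$ such rounds, so the batch costs at most $CL^2\rho$. Summing over batches proves the theorem. ∎

### B.3 Proof of Proposition 5.2

Split the horizon into batches of length $B'=D+\lceil T/M\rceil\le2w$, with the last possibly shorter. There are at most $\min\{M,2T/w\}$ of them. In batch $b$, play $\xi(\mathcal A_t,\vartheta,\gamma)$ with $\gamma=\sqrt T$, where $\vartheta$ is the ridge estimate from batches $b-2,b-4,\dots$. These rewards are available because $B'\ge D$.

Let $e=\vartheta-\theta_\star$, and let $a^\star$ be optimal in round $t$. Lemma B.1 with $\gamma'=\gamma$ gives
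$$
\mathbb E_\xi\Delta=\mathbb E_\xi\hat\Delta-\hat\Delta(a^\star)-\langle a^\star,e\rangle+\mathbb E_\xi\langle a,e\rangle\le\frac{2d}\gamma+2\ell_\gamma(H_t,e).
$$
Apply Lemma B.2 separately to the odd and even batches. This yields
$$
\mathbb ER_T\le CL\Big(d\sqrt T+w\sqrt{\min\{T/w,d\}}\Big).
$$
The second term in parentheses is $T\varphi_w(T)$. Since also $R_T\le2T$, the claim follows. ∎

### B.4 Proof of Theorem 5.3

The lower bound is Theorem 4.2. If $\tau>D+T/M$, the upper bound follows from Proposition 5.2 and (1).

Otherwise $w=\tau$. Take an optimal grid with $\bar M$ batches. By (1), its cost is at most $2\rho_{\tau,M}$. We make it admissible in two steps.

First, replace each $t_m$ with $m\ge1$ by $\min\{T,\max\{t_m,4D\}\}$. The new cost is at most the larger of the old cost and $4D$.

Second, keep $0$ and the first positive point. Then repeatedly keep the first point that is at least twice the last kept point, and finally keep $T$. If $s<s'$ are consecutive kept points, the largest grid point $s''$ below $s'$ lies in $[s,2s]$. Hence $s'\epsilon_\tau(s)\le2s'\epsilon_\tau(s'')$, and the cost at most doubles.

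Theorem 5.1, applied to the resulting grid, completes the proof. ∎

## C Proofs of the Implications

### C.1 Proof of Corollary 6.1

Here $w=\tau$, and $T\epsilon_\tau(T)=\max\{d\sqrt T,\min\{\sqrt{\tau T},\sqrt d\,\tau\}\}$. The lower bound is Theorem 4.2(1). The upper bound follows from (1) and Appendix B.4. Neither argument uses the condition $d\ge\bar M$. ∎

### C.2 Proof of Corollary 6.2

Up to constants depending on $d$ and $M$, we have $w\asymp T^\alpha$ and $\epsilon_w(T^x)\asymp T^{-f(x)}$, where $f(x)=\min\{x/2,(x-\alpha)_+\}$. Rounding grid points changes costs only by constant factors.

Since $f$ is nondecreasing, it is best to take each grid point as large as the cost allows. So $\rho_{w,M}\asymp T^r$, where $r$ is the least nonnegative number for which the iteration
$$
x_1=r,\qquad x_m=r+f(x_{m-1})
$$
reaches $x_M\ge1$. If $r<\alpha$, the iteration stays at $r<1$. We may therefore assume $r\ge\alpha$.

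Each step then applies the smaller of two increasing maps, $U(x)=r+x/2$ and $W(x)=x+r-\alpha$. Thus $x_M$ is the minimum, over all compositions of $M-1$ such maps, of their value at $r$. Since $U\circ W\le W\circ U$, the minimum is attained by applying all copies of $W$ first. With $j$ copies of $W$, the value is
$$
2r+2^{-(M-1-j)}\big((j-1)r-j\alpha\big).
$$
Requiring this to be at least $1$ for every $j$ gives the stated formula. Its term $j=M-1$ already ensures $r\ge\alpha$. Theorem 5.3 concludes the proof. ∎

### C.3 Proof of Corollary 6.3

For the first claim, take $t_1=1$ and
$$
t_m=\min\Big\{T,\ \big\lceil2\sqrt{Tt_{m-1}}\,\big\rceil,\ \big\lceil2(\tau_\star/\tau)\,t_{m-1}\big\rceil\Big\},
$$
stopping at $T$. This grid is admissible. Both $t_md/\sqrt{t_{m-1}}$ and $t_m\sqrt d\,\tau/t_{m-1}$ are at most $3d\sqrt T$, so $\rho_\tau(\mathbf t)\le3d\sqrt T$.

A step given by the second expression at least halves $\log(T/t_{m-1})$, and it ends the grid once $T/t_{m-1}\le4$. There are $O(\log\log T)$ such steps. A step given by the third expression multiplies $t_{m-1}$ by at least $2\tau_\star/\tau$. There are at most $\log T/\log(2\tau_\star/\tau)$ of those. Theorem 5.1 gives the regret bound.

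For the second claim, let $w=\min\{\tau,T/M\}$. Since $\tau_\star\ge d^2$, whenever $w\ge\tau_\star$ we have
$$
T\varphi_w(T)=\min\{\sqrt{wT},\sqrt d\,w\}\ge\sqrt{w/\tau_\star}\ d\sqrt T.
$$
By Theorem 4.2(1), regret at most $Kd\sqrt T$ therefore forces $w\le C'K^2\tau_\star$ for a universal constant $C'$. If $C>C'$, then $w<\tau$ and so $w=T/M$. Hence $M\ge\sqrt{T/d}/(C'K^2)$.

For a triggered grid, either $M>d/64$ or the same argument applies. Since $\sqrt{T/d}\ge d$, both cases give $M\ge cd/K^2$. ∎
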